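# Modal Clustering in O(n log n) Operations for a Class of Univariate Product Partition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahl (2009) finds the maximum *a posteriori* (MAP) clustering of $n$ items in a class of univariate product partition models with $n(n+1)/2$ density evaluations. This paper gives an exact deterministic algorithm that needs only $O(n\log n)$ operations, counting real arithmetic and function evaluations at unit cost. With hyperparameters fixed, the bound holds for every dataset in the normal-normal, binomial-beta, and gamma-gamma models, under the Dirichlet process cohesion or a constant cohesion. Conjugacy is not essential. The bound also holds for Dirichlet process mixtures of any regular one-parameter exponential family with a smooth positive base density, provided the data lie in a fixed compact subinterval of the open mean space. Two lower bounds are proved. For unsorted data in the normal-normal model, order $n\log n$ is optimal among algebraic computation trees. Under Dahl's assumptions alone, a deterministic algorithm that treats the density as a black box needs all $n(n+1)/2$ evaluations in the worst case.

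**Keywords:** Dirichlet process mixture model, dynamic programming, exponential family, maximum a posteriori clustering, Monge matrix, product partition models

## 1 Introduction

This paper concerns the exact computation of the posterior mode in univariate product partition models (Hartigan 1990; Barry and Hartigan 1992). Dahl (2009, Theorem 4) assumes that the cohesion depends only on cluster size and that overlapping clusters can be rearranged without loss of likelihood. Some modal clustering then consists of runs of the sorted data, and a recursion finds it by scoring all $n(n+1)/2$ runs. For a million items this is about $5\times10^{11}$ evaluations.

Later work has clarified the geometry of the mode. Rajkowski (2019) and Rajkowski and Noble (2019) show that MAP clusters in conjugate mixtures are separated by linear functions of the sufficient statistic. Daumé (2007) gives a search method for large datasets, with no worst-case guarantee of both speed and optimality. I know of no published exact algorithm with subquadratic worst-case cost for Dahl's Dirichlet process mixture (DPM) models.

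Faster algorithms exist when the matrix of run scores is *Monge*, meaning here that its mixed second differences all have one sign. The SMAWK algorithm (Aggarwal et al. 1987) searches such a matrix in linear time. This property underlies the fast methods for univariate $k$-means and Bregman clustering (Grønlund et al. 2017; Chi and Lian 2026). Eppstein (1990) allows scores that are piecewise convex and concave in the length of the run. Chen (2026) allows a supplied list of $s$ violations of the Monge inequality, at cost $O((n+s)\log^3 n)$. These results do not give a subquadratic bound for DPM models, where each sign can occur order $n^2$ times in a pattern that depends on the data.

The main observation here is that the boundary between the two signs is nevertheless short. At resolution $r$, only $O(n/r)$ square blocks of the score matrix need further subdivision, and a few tests identify them. The other blocks are Monge. This yields the following results.

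1. In the three conjugate models of Dahl (2009), under each of his three cohesions, the mode can be found in $O(n\log n)$ operations for arbitrary data (Theorem 3). This includes the maximum likelihood (ML) clustering. The dependence on the hyperparameters is explicit, and in the normal-normal model there is none.
2. The same order holds for DPM models with any regular one-parameter exponential family kernel and any smooth positive base density, when the data lie in a fixed compact subinterval of the open mean space (Theorem 4). Here the constant depends on the model and the interval, and the one-dimensional integrals defining the score and its second derivatives count as single evaluations.
3. Order $n\log n$ is optimal among algebraic computation trees for the normal-normal model with unsorted input. Under Dahl's assumptions alone, his evaluation count is exactly optimal for deterministic black-box algorithms (Section 5).

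Section 2 sets up the models. Section 3 states two conditions and gives the algorithm. Section 4 applies it to specific models, Section 5 proves the lower bounds, and Section 6 concludes. The longer verifications are in Appendices 7–9.

## 2 Product Partition and Dirichlet Process Mixture Models

### 2.1 Product Partition Models

Let $\boldsymbol\pi=\{S_1,\dots,S_q\}$ be a partition of $\{1,\dots,n\}$, and let $y_1,\dots,y_n$ be real sufficient statistics. A product partition model with component likelihood $f$ and cohesion $h$ has posterior $p(\boldsymbol\pi\mid\boldsymbol y)\propto\prod_k f(\boldsymbol y_{S_k})h(S_k)$. Throughout,

$$
f(\boldsymbol y_S)h(S)=\exp\{G(|S|,T_S)\}\prod_{i\in S}b(y_i),\qquad T_S=\sum_{i\in S}y_i, \tag{1}
$$

for a *score* $G$ and a positive function $b$. A mode is thus a maximizer of $\sum_k G(|S_k|,T_{S_k})$.

Write $\ell(m)$ for the log cohesion of a component of size $m$. Two families are used, each with $\lambda>0$:

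- *constant cohesions*, $\ell(m)=\log\lambda$, where $\lambda=1$ gives the ML clustering;
- *Dirichlet-type cohesions*, $\ell(m)=\log\lambda+\log\Gamma(m-d)$ with $0\le d<1$.

### 2.2 Dirichlet Process Mixture Models

A DPM model with mass parameter $\eta_0$ and base measure $F_0$ induces a product partition model with the Dirichlet-type cohesion $d=0$, $\lambda=\eta_0$ (Quintana and Iglesias 2003). If the kernel is an exponential family $p(y\mid\theta)=b(y)\exp\{\theta y-\Lambda(\theta)\}$, then (1) holds with

$$
G(m,T)=\ell(m)+\log\int\exp\{\theta T-m\Lambda(\theta)\}\,F_0(d\theta). \tag{2}
$$

This formula extends $G$ to real $m\ge1$. By Hölder's inequality and the convexity of $\ell$, the extension is jointly convex in $(m,T)$ for both families of cohesions.

## 3 Mode-Finding Procedure

An *operation* is an exact arithmetic operation or comparison on real numbers, or one evaluation of $G$, of a second derivative of $G$, or of an auxiliary function named in Section 4. The data are first sorted, at cost $O(n\log n)$, so that $y_1\le\dots\le y_n$. Assume $n\ge2$.

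### 3.1 Class of Models

**Condition 1.** On a neighborhood of $\{(m,T):m\ge1,\ y_1\le T/m\le y_n\}$, the score $G$ is twice continuously differentiable and is convex in $T$.

This condition supplies the structure used by Dahl (2009). The next lemma is a known type of result (see also Chakravarty et al. 1982; Rajkowski and Noble 2019), proved here for completeness.

**Lemma 1.** *Under Condition 1, every partition can be replaced by a partition into runs of consecutive indices that has the same component sizes and no smaller total score.*

*Proof.* Let the components have sizes $m_k$ and sums $T_k$, and order them by increasing $\beta_k=G_T(m_k,T_k)$. Give the first $m_1$ items to the first component, the next $m_2$ to the second, and so on. By the rearrangement inequality, the new sums $T_k'$ satisfy $\sum_k\beta_k(T_k'-T_k)\ge0$. By convexity, $G(m_k,T_k')\ge G(m_k,T_k)+\beta_k(T_k'-T_k)$. Summing over $k$ proves the claim. □

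The second condition refers to runs with real endpoints. Let $y(t)=y_{\lceil t\rceil}$ for $0<t\le n$, with $y(t)=y_1$ for $t\le0$ and $y(t)=y_n$ for $t>n$. Put

$$
T(s,t)=\int_s^t y(x)\,dx,\qquad w(s,t)=G(t-s,T(s,t)).
$$

For integers $0\le i<j\le n$, $w(i,j)$ is the score of $\{i+1,\dots,j\}$. Prefix sums give $T(i,j)$ in constant time for all integers $i<j$. Define

$$
\Phi(m,T;y,z)=G_{mm}+(y+z)G_{mT}+yz\,G_{TT}, \tag{3}
$$

and abbreviate $\Phi(s,t)=\Phi(t-s,T(s,t);y(s),y(t))$. On each open unit cell, $\partial_s\partial_tw=-\Phi$. Summing over cells gives, for integers $i<i'<j<j'$,

$$
w(i,j')+w(i',j)-w(i,j)-w(i',j')=\int_i^{i'}\!\!\int_j^{j'}\Phi(s,t)\,dt\,ds. \tag{4}
$$

The score matrix is therefore Monge on any rectangle where $\Phi$ keeps its sign.

**Definition 1 (Monotone Set).** Fix positive integers $K$ and $m_0$, and let $\mathcal D=\{(s,t):t-s\ge m_0\}$. A set $A\subset\mathcal D$ is *right-monotone* if it is closed under every move $(s,t)\mapsto(s+\alpha,t-\beta)$ with $\beta\ge K\alpha\ge0$ that stays in $\mathcal D$. It is *left-monotone* if the same holds for $\alpha\ge K\beta\ge0$.

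A *test* for a right-monotone set $A$ takes integers $(i,j)$ with $j-i\ge m_0+1$ and answers "in" or "out". The answer "out" must imply $(i,j)\notin A$, and "in" must imply $(i,j-1)\in A$. For a left-monotone set, "in" must imply $(i+1,j)\in A$ instead. In particular, an exact membership test is a test.

**Condition 2.** There are positive integers $K$, $m_0$, and $r_0$, with $r_0$ a power of two, such that every dataset under consideration admits at most five left- or right-monotone sets with these properties:

1. Each set has a test costing $O(\log(j-i))$ operations.
2. If the indicators of all the sets are constant on a closed axis-parallel square in $\mathcal D$ of side at least $r_0$, then either $\Phi\ge0$ throughout the square or $\Phi<0$ throughout it.

### 3.2 Algorithm

By Lemma 1, the modal score is $L(n)$, where

$$
L(0)=0,\qquad L(j)=\max_{0\le i<j}\{L(i)+w(i,j)\}. \tag{5}
$$

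This is Dahl's recursion. It will be solved for all $j<n_*$, where $n_*$ is the least power of two exceeding $n$.

**Definition 2 (Resolved Block).** Let $r\le n_*$ be a power of two, and let $i\le j$ be multiples of $r$ in $[0,n_*)$. The *block* $(i,j,r)$ has rows $i,\dots,i+r-1$ and columns $j,\dots,j+r-1$. Its *square* is $[i,i+r]\times[j,j+r]$. The block is *far* if $j-i\ge m_0+(K+2)r$, and *near* otherwise.

A far block is *resolved for* a right-monotone set if the test answers "in" at $P^+$ or "out" at $P^-$, where

$$
P^+=(i,\ j+(K+1)r+1),\qquad P^-=(i+r,\ j-Kr).
$$

For a left-monotone set, use $P^+=(i-Kr-1,\ j+r)$ and $P^-=(i+(K+1)r,\ j)$. A far block with $r\ge r_0$ is *resolved* if it is resolved for every set in Condition 2.

**Theorem 1.** *Assume Condition 2 and let $r\ge r_0$. On the square of a resolved block, either $\Phi\ge0$ or $\Phi<0$ throughout. At most $5(2K+4)n_*/r$ far blocks of side $r$ are unresolved.*

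*Proof.* The reflection $(s,t)\mapsto(-t,-s)$ interchanges the two kinds of monotone set, so consider a right-monotone set $A$.

If the answer at $P^+$ is "in", then $(i,j+(K+1)r)\in A$. Every point of the square is reached from this point by a move with $0\le\alpha\le r$ and $\beta\ge Kr$, so the square lies in $A$. Likewise, $P^-$ is reached from every point of the square by such a move. Hence an answer "out" at $P^-$ shows that the square misses $A$. Condition 2 now gives the first claim.

Suppose the far block $(i,j,r)$ is unresolved for $A$. The answer at $P^-$ is then "in", so $(i+r,j-Kr-1)\in A$. Consider a far block $(i+kr,\ j-k(2K+3)r,\ r)$ with $k\ge1$. Its point $P^+$ is reached from $(i+r,j-Kr-1)$ by the move

$$
\alpha=(k-1)r,\qquad \beta=k(2K+3)r-(2K+1)r-2\ \ge\ K\alpha .
$$

That point lies in $A$, so the test there cannot answer "out", and the second block is resolved for $A$.

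Thus each chain of blocks with step $(r,-(2K+3)r)$ contains at most one far block that is unresolved for $A$. In the $(n_*/r)\times(n_*/r)$ grid, every maximal chain starts in the first row or in one of the last $2K+3$ columns. There are at most $(2K+4)n_*/r$ chains, and at most five sets. □

The algorithm uses one external result. Given constant-time access to an $r\times r$ matrix whose mixed second differences are all nonnegative, or all nonpositive, SMAWK finds every column maximum and a row attaining it in $O(r)$ operations (Aggarwal et al. 1987). One case reduces to the other by reversing the rows. The order of the recursive calls below is standard for recursions of the form (5); see Künnemann et al. (2017).

**Algorithm for Finding $\boldsymbol\pi_{\rm MAP}$:** Set $L(0)=0$ and $L(j)=-\infty$ for $j>0$, and visit the block $(0,0,n_*)$. To visit $(i,j,r)$:

1. If $r=1$, replace $L(j)$ by $\max\{L(j),L(i)+w(i,j)\}$ when $i<j$, and return.
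2. If the block is resolved, read the sign from $\Phi(i,j)$ and apply SMAWK to the entries $L(i')+w(i',j')$ of the block. Replace each $L(j')$ by its column maximum if that is larger, and return.
3. Otherwise *split* the block. With side $r/2$, visit in order $(i,j)$, then $(i,j+r/2)$, then $(i+r/2,j)$ if $i<j$, and finally $(i+r/2,j+r/2)$.

Record the maximizing row at each update, and trace these records back from $n$ to obtain the partition.

### 3.3 Efficiency

**Theorem 2.** *Under Conditions 1 and 2, the algorithm returns a mode using $O(n)$ memory and*

$$
O\big(Kn\log n+(m_0+Kr_0)\,n\big)
$$

*operations.*

*Proof.* Each pair $i<j$ lies in exactly one block handled by step 1 or step 2. Step 2 is valid by Theorem 1 and (4), since the terms $L(i')$ cancel in mixed differences. All pairs $(i',i)$ with $i'<i$ are handled before the visit to $(i,i,1)$, and all pairs $(i,j)$ with $j>i$ are handled after it. By induction, $L(i)$ has its final value whenever it is used, so (5) is solved.

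If $n_*<r_0$, the cost is $O(n^2)=O(r_0n)$. Otherwise, let $B_r$ be the number of split blocks of side $r$. There are at most $(n_*/r)(m_0/r+K+3)$ near blocks of that side, so Theorem 1 gives

$$
B_r=O(m_0n/r^2+Kn/r)\qquad(r\ge r_0).
$$

For $r<r_0$, $B_r\le(r_0/r)^2B_{r_0}=O((m_0+Kr_0)n/r^2)$. Apart from tests, handling the children of a split block of side $r$ costs $O(r)$. The sum of $rB_r$ over powers of two is within the stated bound.

Only far blocks with $r\ge r_0$ are tested. The parent of a tested block is either far and unresolved, or near. In the second case

$$
m_0+(K+2)r\le j-i<m_0+(2K+5)r .
$$

Each case accounts for $O(Kn/r)$ blocks of side $r$, so there are $O(Kn)$ tests in all. If a far block exists, then $K<n_*$, and each test costs $O(\log(Kn))=O(\log n)$.

The memory holds the data, the prefix sums, $L$, the records, the recursion stack, and the workspace of one SMAWK call. □

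The method also applies to priors proportional to $v_q\prod_{k=1}^q h(S_k)$ with given weights $v_q$, such as the Pitman–Yor prior. Lemma 1 preserves the number of components. One pass per layer solves $L_q(j)=\max_{i<j}\{L_{q-1}(i)+w(i,j)\}$, omitting rows equal to $-\infty$. The best clustering with at most $q$ components therefore costs $q$ times the bound of Theorem 2.

## 4 Specific Models

The first result covers the three conjugate models of Dahl (2009). Their hyperparameters, and the prior sample size $\kappa$, are defined in Sections 4.1–4.3. Let $\psi$ denote the digamma function.

**Theorem 3.** *Let the cohesion be constant or of Dirichlet type, and count evaluations of $\log$, $\log\Gamma$, $\psi'$, and $\psi''$ as operations. For every dataset, the algorithm finds a mode in*

- *$O(n\log n)$ operations in the normal-normal model;*
- *$O(n\log n+\kappa n)$ operations in the binomial-beta model, for any common number of trials;*
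- *$O((1+1/a)\,n\log n+\kappa n)$ operations in the gamma-gamma model with shape $a$.*

*The implied constants are absolute.*

All three scores have the form (2), so Condition 1 holds. To verify Condition 2, put

$$
M=m+\kappa,\qquad \varepsilon=1/M,\qquad u=(T+\nu)/M,
$$

where $\nu$ is a constant of the model and $u$ ranges over an open interval $U$. For possible observations $y\le z$, write $D=z-y$ and

$$
I(m,y,z)=\{u\in U:\ \Phi(m,Mu-\nu;y,z)<0\}.
$$

This set is empty when $y=z$, because $G$ is convex. The next two lemmas are proved in Appendix 7.

**Lemma 2.** *Suppose $G$ is twice continuously differentiable and jointly convex for $m\ge1$, $u\in U$. Suppose also that, for all real $m\ge m_0$ and all possible observations $y<z$:*

*(a) $I(m,y,z)$ is an interval, possibly empty;*

*(b) $I(m,y,z)\subset I(m',y,z)$ whenever $m'\ge m$;*

*(c) if $I(m,y,z)$ is nonempty, it meets $J=[\,y+D/(K+1),\ z-D/(K+1)\,]$;*

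*(d) for integer $m\ge m_0+1$, $O(\log m)$ operations suffice either to produce a point of $I(m,y,z)$ or to establish that $I(m-1,y,z)$ is empty.*

*Then Condition 2 holds with $r_0=1$.*

**Lemma 3.** *Let $R(x)=\psi'(1/x)/x$ for $x>0$, and $R(0)=1$. Then $R$ is smooth and convex on $[0,\infty)$, with $1/2\le R'\le1$. For $c\ge1$, the ratio $R(cx)/R(x)$ is nondecreasing in $x$. For a Dirichlet-type cohesion and $m\ge1$,*

$$
M\ell''(m)\ge R(\varepsilon),\qquad \frac{d}{d\varepsilon}\{M\ell''(m)\}\ge R'(\varepsilon),
$$

*and $M\ell''(m)\le1.03$ when $m\ge100(1+\kappa)$.*

### 4.1 Normal-Normal Model

Observations are normal with known variance $\sigma^2$, and component means have a normal prior with mean $\mu$ and variance $\tau^2$. Replace $y_i$ by $(y_i-\mu)/\sigma$, and take $\kappa=\sigma^2/\tau^2$, $\nu=0$, and $U=\mathbb R$. Then

$$
G=\frac{T^2}{2M}+\frac12\log\frac{\kappa}{M}+\ell(m),\qquad
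M\Phi=v-(u-y)(z-u),\qquad v=\frac\varepsilon2+M\ell''(m).
$$

The set $I$ is empty or an interval centered at $(y+z)/2$. It grows with $m$, because $v$ decreases by Lemma 3. One evaluation at the midpoint settles (d). Lemma 2 therefore applies with $K=m_0=1$, and Theorem 2 gives the first bound of Theorem 3.

This model also shows why both signs must be handled. Suppose half of the standardized data equal $-2$ and half equal $2$. Then $\Phi>0$ on runs within either half. On long runs that straddle the middle and have $|u|\le1$, $M\Phi\le v-3<0$. Each kind makes up a positive fraction of all runs.

### 4.2 Binomial-Beta Model

Observations are binomial with $N$ trials, and success probabilities have a $\mathrm{Beta}(\gamma_0,\gamma_1)$ prior. Take $\kappa=(\gamma_0+\gamma_1)/N$, $\nu=\gamma_0$, and $U=(0,N)$. With $\mathrm B$ the beta function,

$$
G=\log\frac{\mathrm B(\gamma_0+T,\ \gamma_1+mN-T)}{\mathrm B(\gamma_0,\gamma_1)}+\ell(m).
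$$

Appendix 8 verifies (a)–(d) with $K=3$ and $m_0=\lceil100(1+\kappa)\rceil$. This gives the second bound of Theorem 3.

### 4.3 Gamma-Gamma Model

Observations are gamma with known shape $a$, and their rate has a gamma prior with shape $a_0$ and rate $\nu$. Take $\kappa=a_0/a$ and $U=(0,\infty)$. Integration in (2) gives

$$
G=\log\frac{\nu^{a_0}\,\Gamma(aM)}{\Gamma(a_0)\,(\nu+T)^{aM}}+\ell(m),
$$

and hence

$$
M\Phi=v-a\Big(1-\frac yu\Big)\Big(\frac zu-1\Big),\qquad v=a\{R(\varepsilon/a)-1\}+M\ell''(m).
$$

By Lemma 3, $v$ decreases in $m$, and $v\le\varepsilon+1.03<2$ for $m\ge m_0=\lceil100(1+\kappa)\rceil$. The subtracted term is a concave quadratic in $1/u$ and is largest at the harmonic mean $H=2yz/(y+z)$. This gives (a), (b), and (d).

For (c), let $K=\lceil24/a\rceil+3$ and $\delta=1/(K+1)$, so that $\delta\le1/4$ and $\delta<a/24$. A nonempty $I$ contains $H$, and $H\le(y+z)/2$. If $H-y=Dy/(y+z)$ is at least $\delta D$, then $H\in J$. Otherwise $y<\delta(2y+D)$, so $y<2\delta D$. The point $u=y+\delta D\in J$ then satisfies $u<3\delta D$, and

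$$
\frac{a(u-y)(z-u)}{u^2}>\frac{a(1-\delta)}{9\delta}\ge\frac{a}{12\delta}>2 .
$$

Thus $u\in I$. This proves (c) and the third bound of Theorem 3.

### 4.4 Exponential Families with Nonconjugate Priors

Now let the kernel in (2) be any regular exponential family, meaning that its natural parameter space is open, whose support has at least three points. For $u$ in the open mean space, let $\theta_u$ solve $\Lambda'(\theta_u)=u$, and let $V(u)=\Lambda''(\theta_u)$ be the variance function.

**Theorem 4.** *Fix such a family, a Dirichlet-type cohesion, and a compact interval $\mathcal Y$ in the open mean space. Let $F_0$ be a probability measure with a positive, infinitely differentiable density on a neighborhood of $\{\theta_u:u\in\mathcal Y\}$. Count square roots and evaluations of $V$ and $V'$ as operations. Then Conditions 1 and 2 hold for all datasets in $\mathcal Y$, with constants depending only on the model and $\mathcal Y$. With these constants, the algorithm finds a MAP clustering in $O(n\log n)$ operations.*

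The proof is in Appendix 9. It needs no assumption on the shape of $V$, because Pearson's inequality between kurtosis and skewness makes $V(u)+u^2$ strictly convex in every such family. Laplace's method is used only to analyze the sign of $\Phi$, and the score being maximized is the exact score (2).

## 5 Lower Bounds

The first bound shows that some assumption beyond Dahl's is needed.

**Proposition 1.** *Let $n\ge2$. Suppose a deterministic algorithm learns about $G$ only by querying values $G(m,T)$, and finds a mode for every score satisfying Condition 1. Then it makes at least $n(n+1)/2$ queries on some instance.*

With $h=1$, all these scores satisfy both conditions of Dahl (2009), by the argument of Lemma 1 applied to two components.

*Proof.* Take $y_i=i$ and $G(m,T)=T^2/m+(m^3-m)/12$. Any $m$ distinct integers have a sum of squared deviations from their mean of at least $(m^3-m)/12$, with equality exactly for runs. Hence $G(|S|,T_S)\le\sum_{i\in S}i^2$, with equality exactly for runs. The modes are therefore the partitions into runs, and the algorithm returns one of them, say $\boldsymbol\pi$.

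Distinct runs have distinct pairs $(m,T)$. Suppose the pair of some run $S$ is not queried. Add to $G$ a small smooth bump at that pair, vanishing at all queried points and all other integer pairs. A small enough bump preserves Condition 1, and the output is still $\boldsymbol\pi$.

If $S\notin\boldsymbol\pi$, make the bump positive, so that a partition into runs containing $S$ beats $\boldsymbol\pi$. If $S\in\boldsymbol\pi$, make it negative, so that a partition into runs avoiding $S$ beats $\boldsymbol\pi$. Such a partition exists because $n\ge2$. In both cases the output is wrong. □

In the normal-normal model, $G$ and $\Phi$ are polynomials in the data for each $m$. For each $n$, the algorithm is then an algebraic computation tree with real constants, and the next result shows that its order is optimal in that model.

**Proposition 2.** *In the normal-normal DPM model with $\mu=0$ and $\sigma=\tau=\eta_0=1$, any algebraic computation tree that returns a MAP clustering for every unsorted $\boldsymbol y\in\mathbb R^n$ has depth $\Omega(n\log n)$.*

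*Proof.* Ben-Or (1983) shows that a tree deciding membership in a subset of $\mathbb R^n$ with $k$ connected components has depth at least $c\log k-c'n$, for absolute constants $c,c'>0$. Let $W$ be the set of inputs for which the output consists of singletons.

Here $G(m,T)=T^2/\{2(m+1)\}-\frac12\log(m+1)+\log\Gamma(m)$. Merging two singletons with the same value $y$ gains $y^2/6+\log(2/\sqrt3)>0$. So $W$ misses every hyperplane $y_i=y_j$.

Let $\boldsymbol y$ be a permutation of $(10C,10^2C,\dots,10^nC)$. A component of size $m\ge2$ with largest value $x$ has

$$
\frac{T^2}{2(m+1)}\le\frac{(10x/9)^2}{6}<0.21\,x^2,
$$

whereas the quadratic terms of its singletons total at least $x^2/4$. For large $C$, the partition into singletons is therefore the unique mode. Thus $W$ meets all $n!$ order chambers and has at least $n!$ components. □

## 6 Conclusion

The quadratic cost of modal clustering can be reduced to $O(n\log n)$ in the three conjugate models of Dahl (2009), with no loss of exactness. The same holds for smooth nonconjugate DPM models with data in a fixed compact part of the mean space. The saving comes from the short boundary between the regions where the mixed differences of the score are positive and negative.

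The results count exact real operations. Rounding error and the cost of quadrature are not analyzed, and no timings are reported. Theorem 4 excludes observations on the boundary of the mean space and does not treat constant cohesions. Whether linear time is possible for data that are already sorted remains open.

## 7 Appendix: Verifying Condition 2 for Conjugate Models

The following fact is also used in Appendix 9.

**Lemma 4.** *Let $G$ be jointly convex, and let $[y,z]\subset[y',z']$. If $\Phi(m,T;y,z)<0$, then $\Phi(m,T;y',z')<0$.*

*Proof.* By (3), $\Phi$ is the Hessian form of $G$ applied to the vectors $(1,y)$ and $(1,z)$. Both are convex combinations of $(1,y')$ and $(1,z')$. So $\Phi(m,T;y,z)$ is a nonnegative combination of the values of $\Phi$ at $(y',y')$, $(z',z')$, and $(y',z')$. The first two are nonnegative by convexity. □

*Proof of Lemma 2.* Write $u(s,t)$ for the value of $u$ at $m=t-s$, $T=T(s,t)$, and put $I(s,t)=I(t-s,y(s),y(t))$. By (b) and Lemma 4, $I(s,t)$ grows when $[s,t]$ grows. With $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$, define

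$$
A=\{(s,t)\in\mathcal D:u(s,t)\le\inf I(s,t)\},\qquad
B=\{(s,t)\in\mathcal D:u(s,t)\ge\sup I(s,t)\}.
$$

Since $I$ is an open interval, $\Phi(s,t)\ge0$ exactly on $A\cup B$. It remains to show that $A$ is right-monotone and has a test. The argument for $B$ is symmetric.

Suppose $(s',t')\in\mathcal D\setminus A$, and let $(s,t)=(s'-\alpha,t'+\beta)$ with $\beta\ge K\alpha\ge0$ and $\beta>0$. Put $\iota=\inf I(s,t)$. Then $I(s',t')$ is nonempty, and $u(s',t')>\inf I(s',t')\ge\iota$.

For $0\le\rho\le1$, let $s_\rho=s'-\rho\alpha$ and $t_\rho=t'+\rho\beta$. The set $I(s_\rho,t_\rho)$ is nonempty and lies in $I(s,t)$. By (c), and because $\alpha/(\alpha+\beta)\le1/(K+1)$,

$$
\iota\ \le\ y(t_\rho)-\frac{y(t_\rho)-y(s_\rho)}{K+1}\ \le\ \frac{\alpha\,y(s_\rho)+\beta\,y(t_\rho)}{\alpha+\beta}.
$$

With $M'=t'-s'+\kappa$, it follows that

$$
u(s,t)=\frac{M'u(s',t')+\int_0^1\{\alpha\,y(s_\rho)+\beta\,y(t_\rho)\}\,d\rho}{M'+\alpha+\beta}>\iota .
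$$

So $(s,t)\notin A$, which is the contrapositive of right-monotonicity.

To test $(i,j)$, apply (d) to $(j-i,y(i),y(j))$. If it produces a point $\xi\in I(i,j)$, then $(i,j)\in A$ exactly when $u(i,j)<\xi$ and $\Phi(i,j)\ge0$. If it establishes emptiness, or if $y(i)=y(j)$, then $I(i,j-1)$ is empty by Lemma 4, and "in" is a valid answer. □

*Proof of Lemma 3.* The integral representation of the trigamma function gives

$$
R(x)=\int_0^\infty e^{-s}\omega(sx)\,ds,\qquad
\omega(t)=\frac{t}{1-e^{-t}}=\frac t2+\frac t2\coth\frac t2 .
$$

The function $\omega$ is convex, with $\omega(0)=1$, $\omega'(0)=1/2$, and $\omega'(\infty)=1$. Its derivatives of every positive order are bounded on $[0,\infty)$. This proves the smoothness and convexity of $R$ and the bounds on $R'$.

The derivative of $\log\omega(t)$ with respect to $\log t$ is $1-t/(e^t-1)$, which increases. Mixtures of log-convex functions are log-convex, so $\log R(x)$ is convex in $\log x$. The claim about $R(cx)/R(x)$ follows. This property of the trigamma function is known; see Alzer (2001).

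Finally, let $\varepsilon'=1/(m-d)=\varepsilon/\{1-(\kappa+d)\varepsilon\}$. Then $M\ell''(m)=(\varepsilon'/\varepsilon)R(\varepsilon')$. The ratio $\varepsilon'/\varepsilon$ is at least one and increases with $\varepsilon$, and $d\varepsilon'/d\varepsilon\ge1$. This gives both lower bounds. If $m\ge100(1+\kappa)$, then $m-d\ge99(1+\kappa)$, so each of the two factors is at most $1+1/99$. □

## 8 Appendix: Binomial-Beta Model Satisfies Condition 2

*Proof.* Let $0\le y<z\le N$ be integers, so that $D\ge1$, and let $m\ge m_0$, so that $\varepsilon\le0.01$. A tilde denotes subtraction from $N$, as in $\tilde u=N-u$. The problem is symmetric under $(y,z,u)\mapsto(\tilde z,\tilde y,\tilde u)$. From (3),

$$
\Phi=yz\,\psi'(Mu)+\tilde y\tilde z\,\psi'(M\tilde u)-N^2\psi'(MN)+\ell''(m).
$$

This is convex in $u$, which proves (a). Put

$$
\Psi=M\Phi=\frac{yz}{u}R\Big(\frac\varepsilon u\Big)+\frac{\tilde y\tilde z}{\tilde u}R\Big(\frac{\varepsilon}{\tilde u}\Big)-NR\Big(\frac\varepsilon N\Big)+M\ell''(m),
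\qquad Q=\frac{yz}{u^2}+\frac{\tilde y\tilde z}{\tilde u^2}.
$$

Since $R'$ increases, Lemma 3 gives, at fixed $u$,

$$
\partial_\varepsilon\Psi\ \ge\
\begin{cases}
R'(\varepsilon/N)\,Q&\text{for a Dirichlet-type cohesion,}\\
R'(\varepsilon/N)\,(Q-1)&\text{for a constant cohesion.}
\end{cases} \tag{6}
$$

This proves (b) for Dirichlet-type cohesions. For constant cohesions, $\Psi/R(\varepsilon/N)$ is nondecreasing in $\varepsilon$ by the ratio property in Lemma 3, and (b) again follows.

With $K=3$, the interval in (c) is $J=[y+D/4,\ z-D/4]$. On $J$, $u\ge(3y+z)/4\ge\sqrt{3yz}/2$, and likewise for $\tilde u$. Hence $Q\le8/3$ there. The identity

$$
\frac{yz}{u}+\frac{\tilde y\tilde z}{\tilde u}-N=-(u-y)(z-u)\Big(\frac1u+\frac1{\tilde u}\Big)
$$

and the bounds $1\le R(x)\le1+x$ give

$$
\Psi\le-\frac{(u-y)(z-u)}{u}+0.03+M\ell''(m)\qquad(u\in J). \tag{7}
$$

In particular, $\Psi<2$ on $J$. To prove (c) and (d), let $c=1/8$ for a Dirichlet-type cohesion and $c=1/2$ for a constant cohesion.

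*Case 1.* Suppose $y<cD$ or $\tilde z<cD$. By symmetry, assume the former. At $u=y+D/4$,

$$
\frac{(u-y)(z-u)}{u}=\frac{3D^2}{16\,(y+D/4)} .
$$

For a constant cohesion this exceeds $D/4\ge1/4$, so $u\in I$ by (7). For a Dirichlet-type cohesion there are three possibilities.

- If $y\ge1$, then $D>8$ and the ratio exceeds $D/2>4$, so $u\in I$.
- If $y=0$ and $D\ge2$, the ratio is $3D/4\ge1.5$. Since $M\ell''\le1.03$, again $u\in I$.
- If $(y,z)=(0,1)$, then $I$ is empty, because throughout $U$
$$\Psi\ge(N-1)R(\varepsilon/N)-NR(\varepsilon/N)+R(\varepsilon)\ge0 .$$

So (c) holds in Case 1, and (d) takes $O(1)$ operations.

*Case 2.* Suppose $y\ge cD$ and $\tilde z\ge cD$. Comparing $-\psi''(x)=2\sum_{k\ge0}(x+k)^{-3}$ with integrals gives $x^{-2}<-\psi''(x)<(x-1)^{-2}$ for $x>1$. At $u=y+D/4$,

$$
yz-u^2=\frac D2\Big(y-\frac D8\Big)\ge0,\qquad
\tilde u-\varepsilon\ge\tilde z+\frac D2\ge\sqrt{\tilde y\tilde z}.
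$$

Therefore $-yz\,\psi''(Mu)>\varepsilon^2>-\tilde y\tilde z\,\psi''(M\tilde u)$, and $\partial_u\Psi<0$ at the left end of $J$. By symmetry, $\partial_u\Psi>0$ at the right end. The minimizer $u^*$ of $\Psi$ lies in $J$, which proves (c).

Next, $\partial_\varepsilon\Psi\ge1/24$ on $J$. For a Dirichlet-type cohesion this follows from (6) and $Q\ge y/z\ge1/9$. For a constant cohesion, assume by symmetry that $u\le(y+z)/2$. Then

$$
Q\ge\frac{4yz}{(y+z)^2}+\frac{\tilde z}{\tilde y}\ge\frac34+\frac13=\frac{13}{12},
$$

and (6) applies again. Consequently, if $m\ge m_0+1$ and $I(m-1,y,z)$ is nonempty, then at size $m$

$$
\Psi(u^*)<-\frac1{24}\Big(\frac1{M-1}-\frac1M\Big)<-\frac1{24M^2}.
$$

Let $\delta=1/(100M^2)$. By convexity and the bound $\Psi<2$ on $J$, $\Psi$ is then negative throughout $u^*+\delta(J-u^*)$. This interval extends at least $\delta|J|/2$ to one side of $u^*$.

Bisect $J$ on the sign of $\partial_u\Psi$ until the bracket containing $u^*$ has length at most $\delta|J|/2$. This takes $O(\log M)=O(\log m)$ operations. If $\Psi<0$ at an endpoint of the bracket, return that endpoint. Otherwise $I(m-1,y,z)$ is empty. This proves (d), and Lemma 2 applies. □

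## 9 Appendix: Nonconjugate Models Satisfy Condition 2

*Proof of Theorem 4.* In this appendix, $\varepsilon=1/m$ and $u=T/m$. At a point $(s,t)$, write $y=y(s)$ and $z=y(t)$, so that $y\le u\le z$. Constants implied by $O(\cdot)$ depend only on the model and $\mathcal Y$.

*Step 1: The form of $\Phi$.* Let $\varphi(u)=u\theta_u-\Lambda(\theta_u)$, so that $\varphi''=1/V$. Let $\Delta(\theta,u)=\Lambda(\theta)-\theta u+\varphi(u)\ge0$. The integral in (2) equals $e^{m\varphi(u)}\int e^{-\Delta/\varepsilon}\,dF_0$. Allow $u$ to range over a small compact neighborhood of $\mathcal Y$.

The signed root $\zeta=\operatorname{sgn}(\theta-\theta_u)\sqrt{2\Delta}$ is smooth in $(\theta,u)$, with $\partial_\theta\zeta>0$. Split $\int e^{-\Delta/\varepsilon}dF_0$ by a smooth cutoff in $\zeta$ that has small support and equals one near zero.

After a change of variable, the inner part is $\sqrt{2\pi\varepsilon}\;\mathbb E\,k(\sqrt\varepsilon Z,u)$. Here $Z$ is standard normal, $k$ is smooth and compactly supported in its first argument, and $k(0,u)>0$. The expectation solves the heat equation in $\varepsilon$, so it is smooth up to $\varepsilon=0$.

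On the outer part, $\Delta$ is bounded away from zero, and $|\theta|=O(1+\Delta)$ by convexity. That part and all its derivatives in $(\varepsilon,u)$ therefore decay exponentially as $\varepsilon\to0$. Hence

$$
G=m\varphi(u)-\tfrac12\log m+\ell(m)+g(\varepsilon,u),
$$

with $g$ smooth for $0\le\varepsilon\le1$. The smoothness and convexity of (2) also give Condition 1.

Differentiation in the direction $(1,y)$ acts on functions of $(\varepsilon,u)$ as $\varepsilon\{(y-u)\partial_u-\varepsilon\partial_\varepsilon\}$. So $g$ contributes $\varepsilon^2$ times a smooth function to $\Phi$. By Lemma 3, $\ell''(m)-\varepsilon$ has the same form. The term $m\varphi(u)$ contributes $-\varepsilon(u-y)(z-u)/V(u)$. Thus

$$
\Psi:=mV(u)\,\Phi=\Psi_0+\varepsilon E,\qquad \Psi_0(u;y,z)=V(u)-(u-y)(z-u), \tag{8}
$$

where $E(\varepsilon,u,y,z)$ and its first derivatives are bounded on $[0,1]\times\mathcal Y^3$.

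*Step 2: The limit function.* Let $Y$ be a standardized observation from the member of the family with mean $u$, and let $\gamma=\mathbb EY^3$. Differentiating $V$ twice gives

$$
V''(u)+2=\mathbb EY^4-1-\gamma^2=\operatorname{Var}(Y^2-\gamma Y)>0 .
$$

This is the inequality of Pearson (1916). It is strict because the support has at least three points. Hence $\Psi_0$ is strictly convex in $u$. Define

$$
p_\pm(u)=u+\tfrac12V'(u)\pm\sqrt{V(u)+\tfrac14V'(u)^2}.
$$

Then $p_-<u<p_+$, with $(u-p_-)(p_+-u)=V$ and $p_-+p_+=2u+V'$. Differentiating these identities gives

$$
p_-'=(V''+2)\frac{u-p_-}{p_+-p_-}>0,\qquad p_+'=(V''+2)\frac{p_+-u}{p_+-p_-}>0 .
$$

Put $x_-=p_-(u)-y$ and $x_+=z-p_+(u)$. Then

$$
\Psi_0=V-(u-p_-+x_-)(p_+-u+x_+),\qquad \partial_u\Psi_0=x_--x_+ . \tag{9}
$$

*Step 3: A set on which $\Phi$ is positive.* The convex function $\Psi_0(\,\cdot\,;p_-(z),p_+(z))$ has a double zero at $z$, so $V(u)\ge(u-p_-(z))(p_+(z)-u)$. Suppose $p_-(z)\le y\le u\le z$. If $u>p_-(z)$, this bound and $p_+(z)>z$ give $\Psi_0(u;y,z)>0$. If $u=p_-(z)$, then $u=y$ and $\Psi_0=V(u)>0$.

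By compactness, there is a $\delta>0$ such that $\Psi_0\ge\delta$ whenever $y\le u\le z$ lie in $\mathcal Y$ and $p_-(z)-y\le\delta$. Let

$$
C=\{(s,t)\in\mathcal D:\ p_-(z)-y\le\delta\}.
$$

This set is closed under increasing $s$ and decreasing $t$. For large $m_0$, (8) gives $\Phi>0$ on $C$.

*Step 4: Motion outside $C$.* Outside $C$, the inequality $x_-\le\delta/2$ implies $p_-(z)-p_-(u)>\delta/2$. Since $p_-$ is Lipschitz on $\mathcal Y$, it follows that $z-u\ge\delta_1$ for a constant $\delta_1>0$. Choose $K\ge2|\mathcal Y|/\delta_1$.

Follow a path $(s+\alpha\rho,\ t-\rho)$ with $0\le\alpha\le1/K$, and let a dot denote $d/d\rho$. The values $m$ and $u$ vary continuously. The values $y$ and $z$ have finitely many jumps, each of which shrinks $[y,z]$. Between jumps, at points outside $C$ with $x_-\le\delta/2$,

$$
\dot u=\varepsilon\{\alpha(u-y)-(z-u)\}\le-\tfrac12\delta_1\varepsilon,\qquad 0<\dot\varepsilon\le2\varepsilon^2 . \tag{10}
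$$

Let $X=mx_-$ and $\delta_2=\frac14\delta_1\min_{\mathcal Y}p_-'$. At the same points, $\dot X\le-2\delta_2+2|x_-|$. Jumps never increase $X$.

Positive constants $c_1$ and $c_2$ are chosen below, in that order, and $m_0$ is chosen last. For large $m_0$, $|x_-|$ is small whenever $-c_1\le X\le c_2$. Hence

$$
\dot X\le-\delta_2\quad\text{outside $C$, whenever }-c_1\le X\le c_2 . \tag{11}
$$

It follows that the following two sets are right-monotone:

$$
A_1=C\cup\{X\le-c_1\},\qquad A_2=C\cup\{X\le c_2\}.
$$

*Step 5: The set $A_3=A_1\cap\{\Phi\ge0\}$ is right-monotone.* A path that starts in $A_3$ stays in $A_1$. If it enters $C$, it stays in $C\subset A_3$. By Lemma 4, jumps preserve $\Phi\ge0$. It therefore suffices to show that $\dot\Psi>0$ at every zero of $\Psi$ in $A_1\setminus C$.

At such a zero, (8) gives $(u-y)(z-u)\ge V-O(\varepsilon)$. Also $x_-\le-c_1\varepsilon$, so $u-y\le u-p_-$. Since $u-p_-$ is bounded away from zero on $\mathcal Y$, these inequalities give $x_+\ge-O(\varepsilon)$. By (8) and (9),

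$$
\partial_u\Psi\le-(c_1-O(1))\,\varepsilon,\qquad |\partial_\varepsilon\Psi|=O(1).
$$

For large enough $c_1$, (10) then yields

$$
\dot\Psi\ \ge\ \big\{\tfrac12\delta_1(c_1-O(1))-O(1)\big\}\,\varepsilon^2>0 .
$$

Reflecting the observations gives left-monotone sets

$$
B_1=\{z-p_+(y)\le\delta\}\cup\{mx_+\le-c_1\},\qquad B_3=B_1\cap\{\Phi\ge0\},
$$

where the constants are chosen to serve both sides.

*Step 6: The five sets determine the sign.* Consider a square on which the indicators of $A_1,A_2,A_3,B_1,B_3$ are constant. If it lies in $A_1$ or in $B_1$, the sign of $\Phi$ is determined by $A_3$ or $B_3$, respectively.

Suppose it misses both $A_2$ and $B_1$. Then $x_->c_2\varepsilon$ and $x_+>-c_1\varepsilon$. Take $m_0$ large enough that $c_1\varepsilon\le(p_+-u)/2$ on $\mathcal Y$. By (8) and (9),

$$
\Psi\le-\varepsilon\big\{\tfrac12c_2(p_+-u)-c_1(u-p_-)-O(1)\big\},
$$

which is negative for large enough $c_2$.

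In the only remaining case, the square lies in $A_2\setminus A_1$. It then misses $C$ and has $-c_1<X\le c_2$ throughout. Applying (11) along a side with $s$ fixed shows that the side has length at most $(c_1+c_2)/\delta_2$. Taking $r_0$ to be a larger power of two excludes this case.

Membership in each of the five sets is decided exactly in $O(1)$ operations. So Condition 2 holds, and Theorem 2 gives the stated cost. □
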